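# Reading the test error of a random feature model from its Boolean mean dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean mean dimension (BMD) of a trained network is measured on random binary strings, yet it has been observed to peak together with the test error. We prove two identities that link these quantities. They concern ridge-regularized random feature models with a smooth, bounded, odd activation, when the input size $D$, the width $N$ and the sample size $P$ grow proportionally. The binary labels may depend on the inputs in any way.

The first identity holds for the square and cross-entropy losses. It states that $(\mathrm{BMD}-1)\times\text{variance}$ is proportional to the mean squared change of a training output when its example is left out. The constant depends only on the activation and on $N/P$, and the error is $O(\sqrt{D/N})$ for networks of bounded variance. The inputs may follow any unknown symmetric law on the cube that satisfies a Poincaré inequality.

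The second identity holds for the square loss and uniform inputs, at all ratios of $D$, $N$ and $P$. It gives the mean squared test error as an explicit function of the BMD and the variance, unless the effective number of parameters equals $P/2$. It follows from a label-free sum rule for general features with concentrated quadratic forms. An example with Gaussian features shows that the exception is a real blind spot.

## 1 Introduction

The quality of a trained network is normally assessed on labelled data, either a test set or the training set through cross-validation. Someone who receives only the network has neither. How much of its performance can they recover from the function it computes?

Demyanenko, Feinauer, Malatesta and Saglietti [1] found that the Boolean mean dimension, a measure of sensitivity to bit flips on uniformly random inputs, peaks at the same width as the test error. They derived this with the replica method for a random feature model with a linear teacher. They also observed it numerically for other losses, architectures and datasets, and proposed the BMD as a signal of overfitting that needs no data.

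This leaves two questions open. Why should sensitivity on random strings say anything about a different data distribution? And can the signal be turned into a number for the test error when the teacher and the noise level are unknown?

We answer both questions for the random feature model, with no assumption on how the labels depend on the inputs. Write $M_f$ for the BMD of the trained network $f$ and $V_f$ for its variance on random strings. For small $D/N$ and weakly dependent inputs, Theorem 4.2 shows that

$$\frac1P\sum_{\mu=1}^P\big(f(x^\mu)-f^{[\mu]}(x^\mu)\big)^2\approx c_\sigma\frac NP(M_f-1)V_f ,$$

where $f^{[\mu]}$ is trained without example $\mu$ and $c_\sigma$ depends only on the activation. Sensitivity to input bits thus measures sensitivity to training examples. The loss, the regularization and the data law do not appear in the relation.

For the square loss and uniform inputs, Corollary 4.5 determines the mean squared test error $\mathcal R$ at every $D/N$:

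$$(1-2h)\,\mathcal R=1-V_f\left[1+\frac{2\Lambda(M_f-1)}{\bar\kappa_2-\kappa_2}\right]+o(1).$$

The coefficients depend only on the activation, the regularization and the size ratios.

## 2 Related works

### 2.1 Double Descent and the Cavity Method

The double descent curve [2] of the random feature model was computed in [3, 4], and the underlying Gaussian equivalence was proved in [5]. These formulas take the teacher as an input. Holzmüller [6] and Ghosh and Belkin [7] give lower bounds for general features in terms of the noise level.

The closest precursor of Theorem 4.2 is the analysis of robust regression by El Karoui, Bean, Bickel, Lim and Yu [8], made rigorous in [9, 10]. For designs with independent entries and a linear teacher, one of their fixed-point equations relates the estimation error to the leave-one-out displacement. We borrow their strategy of removing a sample and a feature in turn. In our setting the features are nonlinear and dependent, the labels are arbitrary, and one side of the relation can be observed without data.

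### 2.2 Estimating the Test Error

Generalized cross-validation and its relatives are consistent in high dimension [11, 12, 13], but they use the training residuals. Methods based on unlabelled inputs assume conditional independence [14] or a calibrated ensemble [15]. Martin, Peng and Mahoney [16] found empirically that weight spectra predict trends in accuracy.

For Gaussian designs, the sum rule of Theorem 4.4 can be anticipated by applying Stein's formula [17] to known descriptions of the ridge estimator, such as [18]. We are not aware of an earlier consistent estimate of the test error from the trained weights alone in the proportional regime.

## 3 Mean Dimension

Let $\langle\cdot\rangle$ be the uniform average over $\{-1,1\}^D$, and let $\hat f(S)$ be the Fourier coefficients of $f$ [19]. The discrete derivative $\mathcal D_kf$ is half the difference between the values of $f$ at $x_k=1$ and $x_k=-1$. The variance and the BMD are

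$$V_f=\sum_{S\ne\emptyset}\hat f(S)^2,\qquad M_f=\frac1{V_f}\sum_k\langle(\mathcal D_kf)^2\rangle .$$

We will use the *excess influence*

$$\Gamma_f=(M_f-1)V_f=\sum_{S\neq\emptyset}(|S|-1)\hat f(S)^2 ,$$

which ignores the linear part of $f$. Both $V_f$ and $\Gamma_f$ can be estimated by querying $f$ on random strings and their neighbours.

## 4 Analytical results

### 4.1 Model definition and learning task

Let $U$ be an $N\times D$ matrix with independent rows $u_i\sim\mathcal N(0,I/D)$. The random feature model (RFM) is

$$f_w(x)=w\cdot\phi(x),\qquad \phi_i(x)=\sigma(u_i\cdot x).$$

For a standard Gaussian $z$, set

$$\kappa_1=\mathbb E\sigma'(z),\quad \kappa_2=\mathbb E\sigma(z)^2,\quad\bar\kappa_2=\mathbb E\sigma'(z)^2,\quad\kappa_\star^2=\kappa_2-\kappa_1^2,\quad c_\sigma=\frac{\kappa_\star^2}{\bar\kappa_2-\kappa_2}.$$

We assume that $\sigma$ is odd and bounded, has three bounded derivatives, and satisfies $\kappa_1\neq0$. An example is $\tanh$. Since $\sigma$ is nonlinear, its Hermite expansion shows that $\kappa_\star^2$ and $\bar\kappa_2-\kappa_2$ are positive.

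The examples $(x^\mu,y^\mu)\in\{-1,1\}^D\times\{-1,1\}$ are i.i.d. and independent of $U$. **The conditional law of $y$ given $x$ is arbitrary.** The input law $p$ satisfies $p(x)=p(-x)$ and the Poincaré inequality

$$\operatorname{Var}_p(g)\le L\sum_k\mathbb E_p(\mathcal D_kg)^2\quad\text{for all }g, \tag{1}$$

with $L$ independent of $D$. This covers the uniform law and zero-field Ising models at sufficiently high temperature [20]. Whatever $p$ is, $V_f$ and $\Gamma_f$ always refer to the uniform law.

For fixed $\lambda>0$, the trained network is $f=f_{\hat w}$, where

$$\hat w=\arg\min_w\ \frac1P\sum_{\mu=1}^P\ell\big(y^\mu,f_w(x^\mu)\big)+\frac\lambda2|w|^2 . \tag{2}$$

The loss is either $\ell=\frac12(y-t)^2$ or $\ell=\log(1+e^{-yt})$. We write $\mathcal R=\mathbb E_{x,y}(y-f(x))^2$ for the mean squared error on a fresh example. Limits are taken as $D,N,P\to\infty$ with fixed ratios.

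### 4.2 The BMD of the RFM

The following lemma is a rigorous form of the expression found in [1] for odd activations. It holds uniformly in the weights, so it applies after training.

**Lemma 4.1.** *There are random variables $\eta_D$ with $\mathbb E\eta_D\to0$ such that, for all $w$,*

$$\big|\Gamma_{f_w}-(\bar\kappa_2-\kappa_2)|w|^2\big|\le\eta_D|w|^2,\qquad \big|V_{f_w}-\kappa_1^2|U^\top w|^2-\kappa_\star^2|w|^2\big|\le\eta_D|w|^2 .$$

### 4.3 Sensitivity to inputs and sensitivity to examples

Let $f^{[\mu]}$ be the network obtained by deleting the $\mu$-th term from (2), and define

$$\mathcal S=\frac1P\sum_\mu\big(f(x^\mu)-f^{[\mu]}(x^\mu)\big)^2 .$$

**Theorem 4.2.** *In the setting of Section 4.1, for either loss and $D\le N$,*

$$\mathbb E\Big|\mathcal S-c_\sigma\frac NP\Gamma_f\Big|\le C\Big(\sqrt{\frac DN}+\frac DN\,\mathbb EV_f\Big)+o(1). \tag{3}$$

*The constant $C$ depends only on $\sigma$, $\lambda$ and $N/P$.*

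The example $x^\mu$ is a test point for $f^{[\mu]}$, so $\mathcal S$ compares training outputs with test outputs.

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.2.*

*(i) For the square loss, let $h_0\in(0,1)$ solve $\lambda h_0/(1-h_0)+\kappa_\star^2h_0=\kappa_\star^2N/P$. Then*

$$\mathbb E\Big|\mathcal R-\frac{c_\sigma N}{h_0^2P}\,\Gamma_f\Big|$$

*satisfies a bound of the form (3).*

*(ii) For either loss and any fixed score $q(y,t)$ that is 1-Lipschitz in $t$, the test and training averages of $q(y,f(x))$ differ by at most $\sqrt{\mathcal S}+o(1)$ in probability.*

As $\lambda\to0$, the factor $N/(h_0^2P)$ tends to $\max(N/P,P/N)$, which equals one at the interpolation threshold. The height of the error peak is therefore carried by $\Gamma_f$. Since $C$ depends on $\lambda$, this reading requires taking $D/N$ small first.

### 4.4 An exact sum rule for the test error

For the square loss, the restriction on $D/N$ can be removed if the second moments of the features are known. The result is not specific to the RFM.

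Consider i.i.d. examples $(\phi,y)\in\mathbb R^N\times[-1,1]$, and put $\Sigma=\mathbb E\phi\phi^\top$ and $b=\mathbb Ey\phi$. Assume that, for all vectors $v$ and matrices $A$,

$$\operatorname{tr}\Sigma\le LP,\qquad\mathbb E(v\cdot\phi)^4\le L|v|^4,\qquad\operatorname{Var}(\phi^\top A\phi)\le LP\|A\|^2 . \tag{4}$$

Here $\|\cdot\|$ is the operator norm. Define the effective regularization $\Lambda\ge\lambda$ and the effective number of parameters per example $h$ by

$$h=1-\frac\lambda\Lambda=\frac1P\operatorname{tr}\Sigma(\Sigma+\Lambda)^{-1}. \tag{5}$$

The solution is unique by monotonicity.

**Theorem 4.4.** *Assume (4), and let $\hat w$ minimize (2) for the square loss. Fix a matrix $B$ and a vector $v$ with $\|B\|,|v|\le1$. Put $t=B\hat w+v$ and $h_B=P^{-1}\operatorname{tr}\Sigma B(\Sigma+\Lambda)^{-1}$. Then*

$$\mathbb E\big|\,b\cdot t-\hat w^\top(\Sigma+\Lambda)t+h_B\mathcal R\,\big|\le\frac{C(L,\lambda)}{\sqrt P}. \tag{6}$$

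*In particular,*

$$\mathbb E\big|(1-2h)\mathcal R-\big(\mathbb Ey^2-\hat w^\top\Sigma\hat w-2\Lambda|\hat w|^2\big)\big|\le\frac{2C(L,\lambda)}{\sqrt P}. \tag{7}$$

For binary labels $\mathbb Ey^2=1$. If $h$ is bounded away from $1/2$, equation (7) then determines $\mathcal R$ from the weights and $\Sigma$, without any label. Once $\mathcal R$ is known, (6) gives $b\cdot B\hat w$ and hence the test error of any fixed linear modification $B\hat w$ of the weights.

In the RFM, the two quadratic forms in (7) are given by the variance and the excess influence.

**Corollary 4.5.** *Consider the RFM of Section 4.1 with uniform inputs and the square loss. Compute $\Lambda$ and $h$ from (5) using the limiting spectrum of $\kappa_1^2UU^\top+\kappa_\star^2I$, which is given by the Marchenko–Pastur law. Then, in probability,*

$$(1-2h)\,\mathcal R=1-V_f-\frac{2\Lambda}{\bar\kappa_2-\kappa_2}\Gamma_f+o(1). \tag{8}$$

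*If $N/D>1$ and $\Pi$ is the projector onto $\ker U^\top$, then also*

$$\mathcal R=\frac{P(\kappa_\star^2+\Lambda)^2}{(N-D)\kappa_\star^2}\,|\Pi\hat w|^2+o(1). \tag{9}$$

Formula (8) needs only queries to the network. Formula (9) needs its weights, but it remains informative at $h=1/2$.

### 4.5 A blind spot

For general features, the degeneracy of (7) at $h=1/2$ reflects a loss of information.

**Proposition 4.6.** *Let $\phi\sim\mathcal N(0,I_N)$, $N=P$ and $\lambda=1/2$, so that $h=1/2$. Use the square loss. Draw once a uniform unit vector $v$ and a scale $s$ uniform in $[1-P^{-1/4},1]$. Consider two tasks:*

1. *$y/s$ is a fair sign independent of $\phi$;*
2. *$y/s=\operatorname{sign}(v\cdot\phi)$.*

*The total variation distance between the two laws of $\hat w$ tends to zero. However, $\mathcal R$ tends in probability to $4/3$ in the first task and to $4/3-2/\pi$ in the second.*

No function of the weights estimates $\mathcal R$ consistently in both tasks, although $\mathbb Ey^2=1-o(1)$. Away from $h=1/2$, this knowledge of $\mathbb Ey^2$ would suffice.

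## 5 Discussion

In the random feature model, the link between the BMD and generalization is quantitative. Random binary probes measure the norm of the readout weights. For small $D/N$, this norm measures how far each example moves its own prediction, for both losses and without knowledge of the input law. For the square loss and uniform inputs, the variance supplies the one further number needed for the test error at any $D/N$, provided $h\ne1/2$.

The results have several limits. The first layer is frozen and the regularization is fixed and positive. Assumption (1) excludes strongly clustered inputs. The formulas for $\mathcal R$ concern the mean squared error, not the classification error. The fully trained networks and image datasets of [1] are therefore not covered, and whether Theorem 4.2 has an analogue for them remains open.

# Supplemental Material

## A Proof of Lemma 4.1

Since $\sigma$ is odd, $\hat\phi_i(S)=0$ whenever $|S|$ is even. Changing the sign of $u_{ik}$ changes the sign of $\hat\phi_i(S)$ exactly when $k\in S$. Hence $\mathbb E\hat\phi_i(S)\hat\phi_i(S')=0$ for $S\ne S'$.

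For $J\subseteq S$ with $|J|\le3$, the number $\hat\phi_i(S)$ is a Fourier coefficient of the iterated derivative $\mathcal D_J\phi_i$. Moreover, $|\mathcal D_J\phi_i|\le C\prod_{k\in J}|u_{ik}|$. Taking $|J|=3$ and then $|J|=2$ gives

$$\mathbb E\hat\phi_i(S)^2\le CD^{-3}\quad(|S|\ge3),\qquad \sum_S|S|(|S|-1)\mathbb E\hat\phi_i(S)^2=\sum_{k\ne l}\mathbb E\langle(\mathcal D_k\mathcal D_l\phi_i)^2\rangle\le C. \tag{10}$$

Let $c_S$ be either $1$ or $|S|-1$, and define $Q_{ij}=\sum_{|S|\ge3}c_S\hat\phi_i(S)\hat\phi_j(S)$. For $i\ne j$, independence and (10) give

$$\mathbb EQ_{ij}^2=\sum_{|S|\ge3}c_S^2\big(\mathbb E\hat\phi_i(S)^2\big)^2\le CD^{-3}.$$

The off-diagonal part of $Q$ thus has expected squared Frobenius norm $O(N^2/D^3)=o(1)$.

Put $W_{ik}=\hat\phi_i(\{k\})$. Taylor's formula gives, uniformly in $x$,

$$\mathcal D_k\phi_i=u_{ik}\sigma'(u_i\cdot x)+O(u_{ik}^2),\qquad W_{ik}=u_{ik}\langle\sigma'(u_i\cdot x)\rangle+O(|u_{ik}|^3). \tag{11}$$

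In probability, $\max_i\big||u_i|-1\big|\to0$ and $\max_{i,k}|u_{ik}|\to0$. The central limit theorem then gives, uniformly in $i$,

$$\langle\phi_i^2\rangle\to\kappa_2,\qquad\langle\sigma'(u_i\cdot x)\rangle\to\kappa_1,\qquad\sum_k\langle(\mathcal D_k\phi_i)^2\rangle\to\bar\kappa_2 .$$

Since $\|U\|=O(1)$ and $\mathbb E\sum_{ik}u_{ik}^6\to0$, we also have $\|W-\kappa_1U\|\to0$.

It follows that $Q_{ii}\to\kappa_\star^2$ for $c_S=1$, and $Q_{ii}\to\bar\kappa_2-\kappa_2$ for $c_S=|S|-1$, uniformly in $i$. In the first case $V_{f_w}=w^\top(WW^\top+Q)w$. In the second case $\Gamma_{f_w}=w^\top Qw$. This proves the lemma with convergence in probability. The operator norms involved have bounded second moments, so the convergence also holds in mean. ∎

## B Two preliminary lemmas

The first lemma is a standard stability argument that goes back to [21].

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$ be independent. Suppose that $Z_j$ has zero average over $\xi_j$. For $k\ne j$, suppose that $Z_j^k$ has zero average over $\xi_j$ and does not depend on $\xi_k$. Then*

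$$\mathbb E\Big(\frac1n\sum_jZ_j\Big)^2\le\frac1n\max_j\mathbb EZ_j^2+\max_{j\ne k}\mathbb E(Z_j-Z_j^k)^2 .$$

*Proof.* For $j\ne k$, the products $Z_j^kZ_k$, $Z_jZ_k^j$ and $Z_j^kZ_k^j$ have mean zero. Hence $\mathbb EZ_jZ_k=\mathbb E(Z_j-Z_j^k)(Z_k-Z_k^j)$. Apply Cauchy–Schwarz and sum. ∎

For the RFM, let $X$ be the $P\times D$ input matrix and $\Phi$ the $P\times N$ feature matrix. Denote the rows of $\Phi$ by $\phi_\mu$ and its columns by $\psi_i$.

We write $Z\prec a$ if, for all $\delta,k>0$, the probability that $|Z|>P^\delta a$ is eventually below $P^{-k}$. Such bounds survive unions over polynomially many indices. All variables below have moments bounded by powers of $P$, so $Z\prec P^{-1/2}$ implies $Z\to0$ in $L^2$.

**Lemma B.2.** *We have $\|X\|^2,\|\Phi\|^2\prec P$. Let $\zeta$ be either $\phi_\mu$, conditioned on $U$ and the other examples, or $(\psi_i,Xu_i)$, conditioned on the data and the other features. For $v$ and $A$ determined by the conditioning,*

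$$v\cdot\zeta\prec|v|,\qquad\zeta^\top A\zeta-\operatorname{tr}(A\,\mathbb E\zeta\zeta^\top)\prec\sqrt P\,\|A\|. \tag{12}$$

*Moreover, conditionally on the data,*

$$K:=\mathbb E\psi_i\psi_i^\top=\kappa_1^2\frac{XX^\top}D+\kappa_\star^2I+E,\quad\|E\|\prec P^{-1/2},\qquad\mathbb E\,Xu_i\psi_i^\top=\kappa_1\frac{XX^\top}D. \tag{13}$$

*Proof.* Inequality (1) implies exponential concentration: if $\sum_k(\mathcal D_kg)^2\le1$ everywhere, then $\mathbb P(|g-\mathbb Eg|>t)\le Ce^{-ct}$, with constants depending only on $L$. This is the usual iteration of (1) applied to $e^{sg/2}$ [22, Section 3.1].

Let $\mathcal J(x)$ be the matrix with columns $\mathcal D_k\phi(x)$. By (11),

$$\sup_x\|\mathcal J(x)\|\le C\|U\|+C\Big(\sum_{ik}u_{ik}^4\Big)^{1/2}.$$

This is $O(1)$ outside an event of superpolynomially small probability. When it is, $\sum_k(\mathcal D_k\,v\cdot\phi)^2\le C|v|^2$. For symmetric $A$, we also have

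$$\sum_k\big(\mathcal D_k\,\phi^\top A\phi\big)^2\le8|\mathcal J^\top A\phi|^2+8\|\mathcal J^\top A\mathcal J\|_F^2\le CP\|A\|^2 .$$

By symmetry $\mathbb E_p\phi=0$. This proves (12) for $\phi_\mu$. It also shows that (4) holds conditionally on such a $U$.

The rows of $X$ and $\Phi$ are conditionally independent, with squared norms $O(P)$ and bounded second moment matrices. The matrix Chernoff inequality [23] gives $\|X\|^2,\|\Phi\|^2\prec P$.

The vector $(\psi_i,Xu_i)$ is a centered function of the standard Gaussian vector $\sqrt D\,u_i$, with Lipschitz constant $C\|X\|/\sqrt D\prec1$. Gaussian concentration gives the first bound in (12). For the second, split the symmetric part of $A$ into positive and negative parts $A_\pm$, and apply concentration to $|A_\pm^{1/2}\zeta|$.

Finally, let $\rho_{\mu\nu}=x^\mu\cdot x^\nu/D$, and let $\sigma_j$ be the Hermite coefficients of $\sigma$. Then $K_{\mu\nu}=\sum_{j\text{ odd}}\sigma_j^2\rho_{\mu\nu}^j$. Thus $E$ has zero diagonal, and its other entries satisfy $|E_{\mu\nu}|\le\kappa_\star^2|\rho_{\mu\nu}|^3\prec D^{-3/2}$. Hence $\|E\|_F\prec P^{-1/2}$. The last identity in (13) is Gaussian integration by parts. ∎

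## C Proof of Theorem 4.2

Write $w=\hat w$ and $\varepsilon=\sqrt{D/N}$. The symbol $\simeq$ means equality up to a term tending to zero in $L^1$. In this appendix, $C$ depends only on $\sigma$, $\lambda$ and $N/P$.

Let $\alpha_\mu=-\ell'(y^\mu,f(x^\mu))$, and let $H$ be the diagonal matrix with entries $H_\mu=\ell''(y^\mu,f(x^\mu))$. Both losses satisfy $0\le\ell''\le1$ and $|\ell'''|\le1$. Stationarity and comparison with $w=0$ give

$$\lambda w=\Phi^\top\alpha/P,\qquad|w|\le C,\qquad\overline{\alpha^2}:=|\alpha|^2/P\le1 .$$

The same bounds hold after deleting examples or features. Define

$$G=(\lambda+\Phi^\top H\Phi/P)^{-1},\qquad T=H-H\Phi G\Phi^\top H/P ,$$

so that $0\preceq T\preceq I$. With $\Sigma=\mathbb E_p\phi\phi^\top$, set

$$\chi=\frac{\operatorname{tr}\Sigma G}P,\quad m=\frac{\operatorname{tr}T}P,\quad\theta=\frac{\operatorname{tr}XX^\top T}{DP},\quad\nu=\frac{\operatorname{tr}KT}P,\quad g=\frac1{\lambda+\nu}.$$

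These five scalars lie in $[0,C]$, and $g\ge1/C$. By (13), $\nu\simeq\kappa_1^2\theta+\kappa_\star^2m$.

### C.1 Removing an example

Let $Z$ be $\Phi$ without row $\mu$, and put $G_\mu(H')=(\lambda+Z^\top H'Z/P)^{-1}$. Let $w^{[\mu]}$ and $H^{[\mu]}$ belong to the problem without example $\mu$. Subtracting the two stationarity equations gives exactly

$$w-w^{[\mu]}=\alpha_\mu G_\mu(\tilde H)\phi_\mu/P. \tag{14}$$

Here $\tilde H$ is diagonal and contains the averages of $\ell''$ between the two fitted values of each remaining example.

For the cross-entropy loss $|\alpha_\mu|\le1$. For the square loss, (14) gives $|\alpha_\mu|\le|y^\mu-w^{[\mu]}\cdot\phi_\mu|\prec1$. In both cases $|w-w^{[\mu]}|\prec P^{-1/2}$. Therefore, for $H'$ equal to $\tilde H$ or to the restriction of $H$,

$$\|H'-H^{[\mu]}\|_F\le|Z(w-w^{[\mu]})|\prec1 .$$

Now use the resolvent identity

$$G_\mu(H')-G_\mu(H^{[\mu]})=G_\mu(H')Z^\top(H^{[\mu]}-H')Z\,G_\mu(H^{[\mu]})/P .$$

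By (12), every entry of $ZG_\mu(H^{[\mu]})\phi_\mu/\sqrt P$ is $\prec1$. The difference of resolvents therefore maps $\phi_\mu$ to a vector of norm $\prec1$. Its trace norm is $\prec\sqrt P$. Also, $G_\mu(H)-G$ has rank at most one and norm at most $1/\lambda$. Applying (12) with $A=G_\mu(H^{[\mu]})$, we obtain for both choices of $H'$

$$\phi_\mu^\top G_\mu(H')\phi_\mu/P-\chi\prec P^{-1/2}. \tag{15}$$

Together with (14), this gives

$$\mathcal S\simeq\chi^2\,\overline{\alpha^2}. \tag{16}$$

### C.2 Removing a feature

Now let $Z$ be $\Phi$ without column $i$. Put

$$\Theta=ZZ^\top/(\lambda P),\qquad T_i(H')=H'(I+\Theta H')^{-1}.$$

For diagonal $H'$ with entries in $[0,1]$, we have $0\preceq T_i(H')\preceq I$. Consequently $(I+\Theta H')^{-1}=I-\Theta T_i(H')$ has norm $\prec1$.

Let $\alpha^{(i)}$ and $H^{(i)}$ belong to the problem without feature $i$. The two vectors of fitted values are $\Theta\alpha+w_i\psi_i$ and $\Theta\alpha^{(i)}$. Call their difference $\Delta$. Then $\alpha-\alpha^{(i)}=-\tilde H\Delta$, where $\tilde H$ again contains averages of $\ell''$. Solving for $\Delta$ gives

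$$\Delta=w_i(I+\Theta\tilde H)^{-1}\psi_i,\qquad\alpha-\alpha^{(i)}=-w_iT_i(\tilde H)\psi_i. \tag{17}$$

Substituting into $\lambda w_i=\psi_i\cdot\alpha/P$, we find

$$w_i=\frac{z_i}{\lambda+\psi_i^\top T_i(\tilde H)\psi_i/P},\qquad z_i=\frac{\psi_i\cdot\alpha^{(i)}}P .$$

By (12), $z_i\prec P^{-1/2}$. Hence $w_i\prec P^{-1/2}$, $|\Delta|\prec1$ and $|\alpha-\alpha^{(i)}|\prec1$.

For $H'\in\{\tilde H,H\}$, we have $\|H'-H^{(i)}\|_F\le|\Delta|\prec1$ and

$$T_i(H')-T_i(H^{(i)})=(I+H'\Theta)^{-1}(H'-H^{(i)})(I+\Theta H^{(i)})^{-1}.$$

By (12), the entries of $(I+\Theta H^{(i)})^{-1}\psi_i$ are $\prec1$. This difference therefore maps $\psi_i$ to a vector of norm $\prec1$, and its trace norm is $\prec\sqrt P$. Also, $T_i(H)-T$ has rank at most one and norm at most one. Equations (12) and (13) now give

$$\frac{\psi_i^\top T_i(H')\psi_i}P-\nu\prec P^{-1/2},\qquad\frac{(Xu_i)^\top T_i(H')\psi_i}P-\kappa_1\theta\prec P^{-1/2}. \tag{18}$$

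The Schur complement formula reads $G_{ii}=(\lambda+\psi_i^\top T_i(H)\psi_i/P)^{-1}$. Thus

$$G_{ii}-g\prec P^{-1/2},\qquad w_i-gz_i\prec P^{-1}. \tag{19}$$

Put $\beta_i=\alpha^{(i)}/\sqrt P$. Removing a second feature changes $\beta_i$ by $\prec P^{-1/2}$. Conditionally on the data, Lemma B.1 therefore applies to the centered versions of $(\psi_i\cdot\beta_i)^2$ and $(\psi_i\cdot\beta_i)(Xu_i\cdot\beta_i)$. Their conditional means are given by (13), and in these means $\beta_i$ can be replaced by $\alpha/\sqrt P$.

Write $a=X^\top\alpha/P$ and $a^{(i)}=X^\top\alpha^{(i)}/P$. Using (19), we obtain

$$|w|^2\simeq g^2\Big(\frac NP\kappa_\star^2\,\overline{\alpha^2}+\kappa_1^2\frac ND|a|^2\Big), \tag{20}$$

$$\sum_iw_i\,u_i\cdot a^{(i)}\simeq g\kappa_1\frac ND|a|^2. \tag{21}$$

### C.3 The contribution of the linear part

We first bound $\theta$. For every vector $v$,

$$v^\top Tv=\min_{w'}\big[(v-\Phi w')^\top H(v-\Phi w')+\lambda P|w'|^2\big].$$

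Take for $v$ the $k$-th column of $X$, and choose $w'_i=Du_{ik}/(N\kappa_1)$. Given the data, $(\Phi w')_\mu$ is a sum of independent terms with total mean $x_k^\mu$ and variance at most $CD/N$. Also $\mathbb E|w'|^2\le CD/N$. Summing over $k$ gives

$$\mathbb E\theta\le C\varepsilon^2. \tag{22}$$

Next we bound $a$. By (17) and (18), the left side of (21) is $\simeq a\cdot U^\top w+\kappa_1\theta|w|^2$. Therefore

$$g|\kappa_1|\frac ND|a|^2\le|a|\,|U^\top w|+C\theta+o(1).$$

Apply the inequality of arithmetic and geometric means to $|a|\,|U^\top w|$, and use $\kappa_1^2|U^\top w|^2\le V_f+o(1)$ from Lemma 4.1. This gives

$$\frac ND|a|^2\le C(\varepsilon^2V_f+\theta)+o(1). \tag{23}$$

Set $\chi_0=\kappa_\star^2gN/P$. Equations (20) and (23) imply

$$\Big|\frac NP\kappa_\star^2|w|^2-\chi_0^2\,\overline{\alpha^2}\Big|\le C(\varepsilon^2V_f+\theta)+o(1). \tag{24}$$

### C.4 Matching the two computations

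It remains to compare $\chi$ with $\chi_0$. Let $\chi_\mu=\phi_\mu^\top G_\mu(H)\phi_\mu/P\le C$. The Sherman–Morrison formula gives

$$T_{\mu\mu}=\frac{H_\mu}{1+H_\mu\chi_\mu},\qquad N-\lambda\operatorname{tr}G=\sum_\mu\chi_\mu T_{\mu\mu}.$$

By (15) and (19), the second identity becomes $(N/P)g\nu\simeq\chi m$. Substituting $\nu\simeq\kappa_1^2\theta+\kappa_\star^2m$ yields

$$(\chi-\chi_0)\,m\simeq\frac NPg\kappa_1^2\theta .$$

The first identity gives $m\ge\bar H/C$, where $\bar H=\operatorname{tr}H/P$. Hence

$$|\chi-\chi_0|\,\bar H\le C\theta+o(1). \tag{25}$$

We claim that

$$\overline{\alpha^2}\le C(\bar H/\varepsilon+\varepsilon). \tag{26}$$

For the square loss this is clear, because $\bar H=1$.

For the cross-entropy loss, let $t_\mu=y^\mu f(x^\mu)$. Then $|\alpha_\mu|=(1+e^{t_\mu})^{-1}$ and $H_\mu=|\alpha_\mu|(1-|\alpha_\mu|)$. If $t_\mu\ge-1$, then $\alpha_\mu^2\le4H_\mu$. For the remaining examples, stationarity gives $\sum_\mu|\alpha_\mu|t_\mu=\lambda P|w|^2\ge0$, so

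$$\sum_{t_\mu<-1}\alpha_\mu^2\le\sum_{t_\mu<0}|\alpha_\mu||t_\mu|\le\sum_{t_\mu>0}|\alpha_\mu|t_\mu\le\sum_\mu(2H_\mu/\varepsilon+\varepsilon).$$

The last step uses $|\alpha_\mu|\le2H_\mu$ for $0<t_\mu\le1/\varepsilon$, and $te^{-t}\le\varepsilon$ for $t>1/\varepsilon$. This proves (26).

Equations (25) and (26) give $|\chi^2-\chi_0^2|\,\overline{\alpha^2}\le C(\theta/\varepsilon+\varepsilon)+o(1)$. Combining this with (16), (22) and (24),

$$\mathbb E\Big|\mathcal S-\frac NP\kappa_\star^2|w|^2\Big|\le C(\varepsilon+\varepsilon^2\mathbb EV_f)+o(1).$$

By Lemma 4.1, $\kappa_\star^2|w|^2\simeq c_\sigma\Gamma_f$. This proves the theorem. ∎

### C.5 Proof of Corollary 4.3

Deleting one or two examples changes the weights by $\prec P^{-1/2}$. Apply Lemma B.1 conditionally on $U$. It shows that $P^{-1}\sum_\mu q(y^\mu,f^{[\mu]}(x^\mu))$ is $\simeq$ the test average of $q(y,f(x))$. This holds for Lipschitz $q$ and, by (12), for $q=(y-t)^2$. Part (ii) follows by Cauchy–Schwarz.

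For the square loss, (14) and (15) now give $\mathcal R\simeq(1+\chi)^2\overline{\alpha^2}$. Moreover $m\simeq1/(1+\chi)$, so (25) and the definition of $\chi_0$ imply

$$\Big|\lambda\chi+\kappa_\star^2\frac\chi{1+\chi}-\kappa_\star^2\frac NP\Big|\le C\theta+o(1).$$

The expression inside the absolute value increases in $\chi$ with slope at least $\lambda$. Hence $|\chi/(1+\chi)-h_0|\le C\theta+o(1)$. By (16) and (22), $\mathbb E|h_0^2\mathcal R-\mathcal S|\le C\varepsilon^2+o(1)$. Theorem 4.2 gives part (i). ∎

## D Proof of Theorem 4.4

In this appendix $C$ depends only on $L$ and $\lambda$, and $\approx$ means equality up to $C/\sqrt P$ in $L^2$.

Let $\hat\Sigma=P^{-1}\sum_\mu\phi_\mu\phi_\mu^\top$ and $G=(\hat\Sigma+\lambda)^{-1}$. Let $G_\mu$ and $w_\mu$ be the resolvent and the minimizer with example $\mu$ deleted. Put

$$r_\mu=y^\mu-w_\mu\cdot\phi_\mu,\qquad\chi_\mu=\phi_\mu^\top G_\mu\phi_\mu/P,\qquad e_\mu=y^\mu-\hat w\cdot\phi_\mu .$$

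Stationarity and the Sherman–Morrison formula give

$$\lambda\hat w=\frac1P\sum_\mu e_\mu\phi_\mu,\qquad e_\mu=\frac{r_\mu}{1+\chi_\mu},\qquad\hat w-w_\mu=\frac{e_\mu}PG_\mu\phi_\mu. \tag{27}$$

All minimizers have norm at most $\lambda^{-1/2}$, so $\mathbb Er_\mu^4\le C$. Since $|G_\mu\phi_\mu|^2\le P\chi_\mu/\lambda$, we also have $\mathbb E|\hat w-w_\mu|^2\le C/P$. The same bound holds when a second example is deleted.

**Quadratic forms.** This step is the standard resolvent argument, as in [24]. Since $G_\mu-G$ has rank at most one, (4) gives

$$\phi_\mu^\top AG_\mu\phi_\mu/P\approx\operatorname{tr}(\Sigma AG)/P \tag{28}$$

for every deterministic $A$ of bounded norm. Replacing one example changes $\operatorname{tr}(\Sigma G)/P$ by at most $C/P$. By the Efron–Stein inequality, $\chi_\mu\approx\bar\chi:=\mathbb E\operatorname{tr}(\Sigma G)/P$.

Let $\bar\Lambda=\lambda(1+\bar\chi)$, $\bar G=(1+\bar\chi)(\Sigma+\bar\Lambda)^{-1}$ and $A=\bar G\Sigma B$. The identity $G-\bar G=G\big(\Sigma/(1+\bar\chi)-\hat\Sigma\big)\bar G$ gives

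$$\frac{\operatorname{tr}\Sigma B(G-\bar G)}P=\frac{\operatorname{tr}\Sigma AG}{P(1+\bar\chi)}-\frac1P\sum_\mu\frac{\phi_\mu^\top AG_\mu\phi_\mu}{P(1+\chi_\mu)}\approx0 .$$

For $B=I$, this says that $\bar\Lambda$ is a root, up to $C/\sqrt P$, of

$$s\mapsto1-\lambda/s-P^{-1}\operatorname{tr}\Sigma(\Sigma+s)^{-1}.$$

This function has derivative at least $\lambda/s^2$, and both $\bar\Lambda$ and $\Lambda$ lie in $[\lambda,\lambda+L]$. Hence $\bar\Lambda\approx\Lambda$, and

$$1+\chi_\mu\approx\frac\Lambda\lambda,\qquad q_\mu:=\frac{\phi_\mu^\top BG_\mu\phi_\mu}P\approx\frac\Lambda\lambda h_B. \tag{29}$$

**Leave-one-out averages.** Put $t_\mu=Bw_\mu+v$. By (4), the maps

$$w\mapsto(y-w\cdot\phi)^2,\qquad w\mapsto(y-w\cdot\phi)\,\phi\cdot(Bw+v)$$

are bounded and Lipschitz from the ball $|w|\le\lambda^{-1/2}$ into $L^2$. Lemma B.1 and the stability bound above give

$$\frac1P\sum_\mu r_\mu^2\approx\mathcal R,\qquad\frac1P\sum_\mu r_\mu\,\phi_\mu\cdot t_\mu\approx(b-\Sigma\hat w)\cdot t. \tag{30}$$

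**Conclusion.** Take the inner product of the first equation in (27) with $t$, and use the other two. We obtain exactly

$$\lambda\hat w\cdot t=\frac1P\sum_\mu\left[\frac{r_\mu\,\phi_\mu\cdot t_\mu}{1+\chi_\mu}+\frac{r_\mu^2q_\mu}{(1+\chi_\mu)^2}\right].$$

Insert (29), using Cauchy–Schwarz, and then (30). Up to $C/\sqrt P$ in $L^1$, the right side equals

$$\frac\lambda\Lambda\big[(b-\Sigma\hat w)\cdot t+h_B\mathcal R\big].$$

This is (6). For (7), take $B=I$ and $v=0$, and substitute $2b\cdot\hat w=\mathbb Ey^2+\hat w^\top\Sigma\hat w-\mathcal R$. ∎

### D.1 Proof of Corollary 4.5

The proof of Lemma B.2 shows that (4) holds conditionally on $U$, with probability tending to one. By Lemma 4.1, $\|\Sigma-\kappa_1^2UU^\top-\kappa_\star^2I\|\to0$. The derivative bound above then shows that the solution of (5) converges to its Marchenko–Pastur value.

In (7), we have $\hat w^\top\Sigma\hat w=V_f$ and $|\hat w|^2=\Gamma_f/(\bar\kappa_2-\kappa_2)+o(1)$. This proves (8).

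For (9), let $\hat y(S)$ be the Fourier coefficients of $\mathbb E[y\mid x]$, so that $\sum_S\hat y(S)^2\le1$. Write $b=W\hat y_1+b'$, where $\hat y_1$ collects the coefficients of degree one and

$$b'_i=\sum_{|S|\ge3}\hat y(S)\hat\phi_i(S).$$

The orthogonality shown in Appendix A and (10) give $\mathbb E|b'|^2\le CN/D^3$. Also $\|\Pi W\|=\|\Pi(W-\kappa_1U)\|\to0$. Hence $|\Pi b|\to0$ in probability.

Apply (6) conditionally on $U$, with $B=\Pi$ and $v=0$:

$$(\kappa_\star^2+\Lambda)|\Pi\hat w|^2=\frac{N-D}P\,\frac{\kappa_\star^2}{\kappa_\star^2+\Lambda}\,\mathcal R+o(1).$$

This is (9). ∎

## E Proof of Proposition 4.6

Gaussian features satisfy (4), and (5) gives $\Lambda=1$ and $h=1/2$.

First take $s=1$. In both tasks, (7) gives $\mathbb E\big|3|\hat w|^2-1\big|\le C/\sqrt P$. In the first task $b=0$, so $\mathcal R=1+|\hat w|^2\to4/3$. In the second task $b=\sqrt{2/\pi}\,v$. Equation (6) with $B=0$ gives $b\cdot\hat w\to1/\pi$, so $\mathcal R\to4/3-2/\pi$.

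Multiplying the labels by $s$ multiplies $\hat w$ by $s$ and $\mathcal R$ by $s^2$. The two limits are therefore unchanged.

In both tasks the law of $\hat w$ is rotation invariant, so it suffices to compare the laws of its norm. For fixed $r,r'\in[1/2,2/3]$, the laws of $sr$ and $sr'$ are at total variation distance at most $CP^{1/4}|r-r'|$. The two unscaled norms are within $C/\sqrt P$ of $3^{-1/2}$ in $L^1$. Averaging over them bounds the total variation distance by $CP^{-1/4}$. ∎
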